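# A Square-Root Law for the Memory Needed to Solve Poker-Like Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound search algorithms for imperfect-information games, such as ReBeL, maintain a public belief state with one number for each possible private hand. This paper shows that far less memory suffices in two-player zero-sum games with public actions and independent hands. If the public tree has $M$ leaves and depth $H$, an $\epsilon$-Nash equilibrium can be played in memory $2^{O(\sqrt{\log M\,\log(H/\epsilon)})}$, times a polynomial in $1/\epsilon$ and the length of the rules. The number of hands $N$ enters only through its logarithm. Consequently, these games reduce to perfect-information games with subpolynomial descriptions. We also prove that the square root is optimal unless exponential time can be simulated in subexponential space. Under the same assumption, independence of the hands is necessary, and when cards are dealt during play, the threshold for memory $N^{o(1)}$ lies at depth $(\log N)^2$. The results concern memory; the algorithm is not time-efficient.

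## 1 Introduction

A perfect-information game can be solved by depth-first search in memory polynomial in its length. ReBeL [2] and its predecessors [3, 12] extend search to imperfect-information games by treating the players' beliefs as part of the state.

However, this state has one coordinate for each of the $N$ hands a player might hold. Brown et al. [2] single out this growth as the main limitation of ReBeL. One can instead run counterfactual regret minimization (CFR) [19] on the entire game and recompute every number on demand. The memory is then polynomial in the number $M$ of terminal public states. In general, both $N$ and $M$ are exponential in the length of the game.

Restricting the game to a sample of hands does not remove the difficulty. Suppose player 1 holds $k$ random bits, so $N=2^k$. The bits are turned up one at a time, and player 2 guesses each in advance. Half of the guesses are wrong in expectation. If the deck is replaced by $K$ sampled hands, player 2 can follow the majority of the hands still possible and make at most $\log K$ errors. Preserving the error rate to within $1/4$ therefore requires $K\ge N^{1/4}$.

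This paper introduces **Capped Search**, which solves every game with public actions and independent hands in memory

$$\Phi=2^{O\left(\sqrt{\log M\,\log(H/\epsilon)}\right)}\cdot\mathrm{poly}(n,1/\epsilon).$$

Here $H$ is the depth and $n$ is the length of the rules. Whenever $n$ and $1/\epsilon$ are $M^{o(1)}$, so is $\Phi$.

The main step is to solve a depth-limited subgame of *any* size with only $\mathrm{poly}(H/\epsilon)$ adaptive rounds of leaf evaluations. The algorithm guesses how often one player plays toward each leaf, averaged over that player's hands. It then uses regret minimization to decide which hands go where. The length of the guess does not depend on $N$, and neither does the number of rounds.

At constant accuracy the resulting exponent is $O(\sqrt{H\log H})$. We show that it cannot be reduced to $o(\sqrt{H/\log H})$ under a standard complexity assumption.

## 2 Related Work

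The closest algorithm is CFR-D, which Burch, Johanson and Bowling [3] introduced to save memory by decomposing a game into subgames. It underlies DeepStack [12], ReBeL [2] and Student of Games [13], all of which store vectors indexed by infostates. We use the CFR-D interface between a subgame and its leaves, and ReBeL's idea of playing a randomly chosen iteration. Other work avoids explicit beliefs through learned models [8, 14] or limited-order knowledge [17], without a general guarantee of near-optimal play in subpolynomial memory.

In complexity theory, perfect-information games of polynomial length characterize $\mathsf{PSPACE}$ [15]. Two-player zero-sum games with private information characterize $\mathsf{EXP}$ [6, 10]. Polynomial space suffices for certain restricted patterns of interaction [6, 7]. We know of no earlier subpolynomial space bound for games with many private hands and unrestricted alternation. Balancing the size of a block against the number of blocks is a familiar source of square roots, for example in Williams's simulation of time $t$ in space $O(\sqrt{t\log t})$ [16].

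Several of our tools are standard. Lemma 2 combines the CFR decomposition [19] with online gradient descent [18], in the spirit of online learning with fixed transitions [5]. Pairing a learner with a best responder is as in CFR-BR [9]. Converting parallel depth into space is due to Borodin [1]. The lower bounds adapt Feige and Kilian's bisection of an encoded computation [6], together with cut-and-choose and checks at a secret evaluation point [4, 11].

## 3 Notation and Background

A **public-action game** is played on a binary tree of **public states**, with depth at most $H$ and $M\ge2$ terminal states. Each nonterminal state belongs to player 1, player 2, or chance, which tosses a fair coin. The players first receive private **hands** $x$ and $y$, independent and uniform in $\{0,1\}^k$. We write $N=2^k$. Every move is public. At a terminal state $z$, player 2 pays player 1 an amount $u(x,y,z)\in[0,1]$.

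The **rules** are a Boolean circuit that identifies the kind of each public state and computes $u$ as a binary fraction. Their description has length $n\ge H+k$. **Memory** means work space in bits. Logarithms are base 2, and $0<\epsilon\le1/2$.

Larger action sets can be encoded in binary. A hidden move can be made by announcing its sum with an unused private bit. Mild dependence, such as card removal in hold'em, is also covered. If the true distribution of hands and coins has a density, computed by the rules, that is at most $C$ relative to the uniform one, multiply $u$ by that density divided by $C$. This scales all expected payoffs by $1/C$.

A **dealt game** allows two further kinds of step, both counted in $H$: dealing a fresh fair bit face down to one player, who sees it, and turning up a specified face-down bit. In a dealt game, $k$ is the largest number of face-down bits that a player ever holds. Thus $N=2^k$ is the largest number of infostates of one player in a public state.

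**Lemma 1.** *A dealt game can be converted in polynomial time into a public-action game with the same depth and value.*

Proofs are in the appendix.

## 4 From Public Belief States to Caps

A **public belief state (PBS)** is a triple $(h,p,q)$, where $h$ is a public state and $p,q$ are distributions over the two players' hands. Let $U_h^{\sigma,\tau}(x,y)$ be the expected payoff from $h$ under policies $\sigma,\tau$.

A **$\delta$-solution** of $(h,p,q)$ consists of policies $\sigma,\tau$ and vectors $v,w\in[0,1]^N$ such that

$$\sum_y q(y)U_h^{\sigma',\tau}(x,y)\le v(x)\quad\text{for all }x,\sigma',\tag{1}$$

$$\sum_x p(x)U_h^{\sigma,\tau'}(x,y)\ge w(y)\quad\text{for all }y,\tau',\tag{2}$$

$$\langle p,v\rangle-\langle q,w\rangle\le\delta.\tag{3}$$

The value of the PBS then lies between $\langle q,w\rangle$ and $\langle p,v\rangle$, and each policy guarantees it to within $\delta$.

A **block** is a depth-limited subtree rooted at $h$. Let $Z$ be its set of leaves, and let $W\ge|Z|$ be a power of two. A player's **plan** assigns to each $z\in Z$ the product of that player's action probabilities between $h$ and $z$. Plans form a convex set. We write $a$ for plans of player 1, $b$ for plans of player 2, and $c(z)$ for the product of chance probabilities. Then

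$$\sum_z c(z)a(z)b(z)=1.\tag{4}$$

A **block policy** $\mathbf a=(a_x)_x$ specifies a plan for each hand. Its **mean plan** is $\bar a=\sum_xp(x)a_x$. For a family $g=(g_x)_x$ of vectors on $Z$, put $\langle\mathbf a,g\rangle_p=\sum_xp(x)\langle a_x,g_x\rangle$. The notation for player 2 is analogous. Products of vectors are coordinatewise.

Regret minimization is fast when all gains lie under one fixed envelope.

**Lemma 2.** *Let $e\ge0$ satisfy $\langle a,e\rangle\le K$ for all plans $a$ of one player, and let $r$ be a power of two. There is a deterministic online algorithm $\mathrm{Learn}(e,r)$ that outputs plans $a^1,\dots,a^{r^2}$ for that player, with action probabilities that are multiples of $1/r^2$, such that*

$$\max_a\ \operatorname{avg}_t\,\langle a-a^t,g^t\rangle\le\frac{4HK}{r}$$

*for any gains satisfying $|g^t|\le e$. The gain $g^t$ may depend on $a^1,\dots,a^t$.*

In CFR-D, player 2's losses are bounded by $c\bar a$, for which $K=1$ by (4). But $\bar a$ changes on every iteration. An envelope covering all possible mean plans may have $K$ exponential in the depth of the block.

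We therefore guess an envelope. A **cap** is a vector $\kappa\in\{0,1/W,\dots,1\}^Z$ such that $\langle b,c\kappa\rangle\le2$ for every plan $b$. By (4), rounding any plan of player 1 up to multiples of $1/W$ gives a cap. A cap takes $O(W\log W)$ bits to describe, whatever the number of hands.

## 5 Search with Caps

### 5.1 Search in a single block

To **query the leaves** at block policies $(\mathbf a,\mathbf b)$, form the beliefs

$$p_z(x)=\frac{p(x)a_x(z)}{\bar a(z)},\qquad q_z(y)=\frac{q(y)b_y(z)}{\bar b(z)},$$

using the uniform distribution when a denominator is zero. Then obtain a $\delta$-solution $(\sigma_z,\tau_z,v_z,w_z)$ of each $(z,p_z,q_z)$. Given a cap $\kappa$, define

$$\begin{aligned}
g_x(z)&=c(z)\,\bar b(z)\,v_z(x),\\
f_y(z)&=c(z)\min\{\bar a(z),\kappa(z)\}\,w_z(y),\\
\theta(z)&=c(z)\,\bar b(z)\,\mathbf 1[\bar a(z)>\kappa(z)].
\end{aligned}\tag{5}$$

Here $g$ is player 1's usual counterfactual gain, and $f$ is player 2's loss truncated at the cap. The **toll** $\theta$ charges player 1 for using leaves at which the cap is exceeded.

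**Algorithm 1 (Capped Search).** The input is a PBS $(h,p,q)$, a block, and a power of two $r$.

*Phase 1.* Perform a separate run for every cap $\kappa$. Give each hand $y$ a copy of $\mathrm{Learn}(c\kappa,r)$. For $t=1,\dots,r^2$:

1. Let $\mathbf b^t$ consist of these learners' current plans. Give each hand $x$ a fresh copy of $\mathrm{Learn}(c\bar b^t,r)$.
2. For $s=1,\dots,r^2$, let $\mathbf a^{t,s}$ consist of player 1's current plans. Query the leaves at $(\mathbf a^{t,s},\mathbf b^t)$, form (5), and give hand $x$ the gain $g_x-\theta$. Call this **step** $(\kappa,t,s)$.
3. Let $g^{\kappa,t}$ and $f^{\kappa,t}$ be the averages of $g$ and $f$ over $s$. Give hand $y$ the gain $-f_y^{\kappa,t}$.

*Phase 2.* Give each hand $x$ a copy of $\mathrm{Learn}(\mathbf 1,Wr)$. For $i=1,\dots,(Wr)^2$:

1. Let $\mathbf a^i$ consist of the current plans.
2. Let $(\kappa_i,t_i)$ be the lexicographically first pair minimizing $\langle\mathbf a^i,g^{\kappa,t}\rangle_p$.
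3. Give hand $x$ the gain $g_x^{\kappa_i,t_i}$.

*Output.* Let $\mathbf a^*=\operatorname{avg}_i\mathbf a^i$, and round its mean plan up to a cap $\kappa^*$. Set

$$v(x)=\max_a\langle a,\operatorname{avg}_i g_x^{\kappa_i,t_i}\rangle,\qquad
w(y)=\min_b\langle b,\operatorname{avg}_t f_y^{\kappa^*,t}\rangle.$$

Round $v$ up and $w$ down to multiples of $1/r$.

Policy $\sigma$ draws $(t,s)$ uniformly and selects step $(\kappa^*,t,s)$. Policy $\tau$ draws $(i,s)$ uniformly and selects step $(\kappa_i,t_i,s)$. Each plays its own block policy from the selected step, followed by the policy returned in that step for the leaf that is reached.

**Theorem 1.** *If every leaf query returns a $\delta$-solution, Algorithm 1 returns a $(\delta+18H/r)$-solution. Its queries form $r^4$ adaptive rounds, regardless of the size of the block and the number of hands.*

Phase 2 combines the runs without querying any leaves. It keeps the coefficient of $\delta$ equal to one, so errors only add when the search is nested.

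### 5.2 Recursive search

Suppose each block reduces the size of the remaining tree by a factor $B$. The recursion then has about $\log M/\log B$ levels, each multiplying the sequential depth by $r^4$. The long loop in Phase 2 contributes only a single factor $\mathrm{poly}(B,r)$, because it contains no recursive calls. Taking $\log B\approx\sqrt{\log M\log r}$ balances the two costs. Beliefs and values are never stored as vectors; their entries are recomputed when needed.

**Theorem 2.** *A deterministic algorithm approximates the value of any public-action game to within $\epsilon$ in memory*

$$\Phi=2^{O\left(\sqrt{\log M\,\log(H/\epsilon)}\right)}\cdot\mathrm{poly}(n,1/\epsilon).$$

ReBeL rests on a conversion into a perfect-information game whose states and moves have dimension $\Theta(N)$. Theorem 2 gives a conversion without that dependence.

**Corollary 1.** *In time $\mathrm{poly}(\Phi)$, any public-action game can be converted into a deterministic perfect-information game whose value differs by at most $\epsilon$. The new game's rules, states and length have size $\mathrm{poly}(\Phi)$.*

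## 6 Playing an Equilibrium in Small Memory

The policies of Algorithm 1 can be executed within the same bound. An agent samples one step for each block it enters and remembers its label $(\kappa,t,s)$. These labels, together with the public history, replace the PBS.

**Theorem 3.** *For either player of a public-action game, there is a randomized agent using memory $O(\Phi)$ whose expected payoff guarantees the value to within $\epsilon$ against every opponent.*

## 7 Lower Bounds

Let $\mathsf E$ be the class of languages decidable in time $2^{O(\ell)}$ on inputs of length $\ell$. A **correlated game** is defined like a public-action game, except that the rules generate the pair $(x,y)$ jointly from fair bits.

**Theorem 4.** *Every language in $\mathsf E$ has polynomial-time reductions to games of each of the following kinds. The value is at least $0.9$ on members and at most $0.1$ on nonmembers.*

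*(a) Public-action games with $H=O(\ell^2\log\ell)$.*

*(b) For any fixed $\gamma>0$, dealt games with $\log N=\Theta(\ell)$ and $H\le(\log N)^{2+\gamma}$.*

*(c) Correlated games with $H=O(\ell\log^2\ell)$.*

**Corollary 2.** *Assume $\mathsf E\not\subseteq\mathsf{SPACE}(2^{o(\ell)})$, and consider approximating the value to within $1/4$.*

*(a) Memory $2^{O(\sqrt{H\log H})}\mathrm{poly}(n)$ suffices for public-action games, and memory $2^{o(\sqrt{H/\log H})}\mathrm{poly}(n)$ does not.*

*(b) For dealt games with $H\le(\log N)^\lambda$, memory $N^{o(1)}\mathrm{poly}(n)$ suffices if $\lambda<2$ and does not if $\lambda>2$.*

*(c) Memory $2^{o(H/\log^2H)}\mathrm{poly}(n)$ does not suffice for correlated games.*

The positive statements are unconditional. An unconditional superpolynomial lower bound in $n$ would separate $\mathsf{PSPACE}$ from $\mathsf{EXP}$.

## 8 Conclusions

For games with public actions and independent hands, the logarithm of the required memory grows as $\sqrt H$, up to logarithmic factors. The upper bound is unconditional, and the lower bound assumes that exponential time needs exponential space.

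Three questions remain. First, our running time can be exponential in $\Phi$, and we do not know whether the same memory is achievable in time polynomial in the game size. Second, the upper and lower exponents differ by a factor of $\log H$. Third, Corollary 2(b) uses repeated deals for hardness. Games with a single deal might admit memory $N^{o(1)}\mathrm{poly}(n)$ at every depth.

## Broader Impact

This work is theoretical and does not yield a practical poker agent. It may help identify the games in which compact belief representations can have worst-case guarantees.

## Appendix A. Proof Related to Dealt Games (Lemma 1)

Add $H$ independent pad bits to each hand. Replace a deal at depth $j$ by a public coin, and define the dealt bit as the XOR of this coin and the recipient's $j$th pad bit. Replace each turning-up step by a public report from the holder. The first player to report falsely receives their worst possible payoff. If all reports are true, use the original payoff.

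Let one player follow an optimal policy of the original game, report truthfully, and use their pads only to compute their dealt bits. The opponent cannot gain by a false report, so assume the opponent is truthful too.

The opponent's extra observations are their own pads and the new coins. Their pads are uniform and independent of all dealt bits. The coins for their own deals are determined by those pads and their dealt bits. The remaining coins are uniform and independent of all of these. The opponent could therefore simulate every extra observation in the original game with private randomness.

Each player can thus guarantee the original value. ∎

## Appendix B. Proofs Related to Search in a Block (Lemma 2 and Theorem 1)

**Proof of Lemma 2.** At each of the learner's nodes $j$, let $\pi_j^t$ be the probability of moving to child $j1$ rather than $j0$. Start with $\pi_j^1=0$.

Put $G_z^t=g^t(z)$ and $E_z=e(z)$ at leaves. At the learner's nodes, put

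$$G_j^t=(1-\pi_j^t)G_{j0}^t+\pi_j^tG_{j1}^t,\qquad E_j=\max\{E_{j0},E_{j1}\}.$$

At other nodes, both quantities are sums over the children. By induction, $|G_j^t|\le E_j$.

At a learner's node, let $\Delta_j^t=(G_{j1}^t-G_{j0}^t)/E_j\in[-2,2]$, or $0$ if $E_j=0$. To obtain $\pi_j^{t+1}$, clip $\pi_j^t+\Delta_j^t/r$ to $[0,1]$ and round down to a multiple of $1/r^2$.

Fix a comparison plan $a$ with action probabilities $\pi_j$. Clipping does not increase the distance to $\pi_j$, and rounding increases its square by at most $2/r^2$. Hence

$$(\pi_j^{t+1}-\pi_j)^2\le(\pi_j^t-\pi_j)^2-\frac2r\Delta_j^t(\pi_j-\pi_j^t)+\frac6{r^2}.$$

Summing over the $r^2$ iterations gives $\sum_t\Delta_j^t(\pi_j-\pi_j^t)\le7r/2\le 4r$.

Let $a(j)$ be the product of the comparison plan's probabilities on the path to $j$. Expanding the difference between the two plans' values from the root gives

$$\langle a-a^t,g^t\rangle=\sum_j a(j)\,E_j\,\Delta_j^t(\pi_j-\pi_j^t),$$

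where $j$ ranges over the learner's nodes. The total regret is therefore at most $4r\sum_ja(j)E_j$.

The nodes at any one depth contribute at most $K$ to this last sum. Indeed, the plan that follows $a$ to that depth and then maximizes $e$ has inner product with $e$ at least their contribution. There are at most $H$ depths. Dividing by $r^2$ proves the lemma. ∎

Algorithm 1 uses this lemma three times.

| Learner | Bound on gains | $K$ | Average regret at most |
|---|---|---|---|
| Player 1, Phase 1 | $\lvert g_x-\theta\rvert\le c\bar b^t$ | $1$ | $4H/r$ |
| Player 2, Phase 1 | $0\le f_y^{\kappa,t}\le c\kappa$ | $2$ | $8H/r$ |
| Player 1, Phase 2 | $0\le g_x^{\kappa,t}\le\mathbf 1$ | $W$ | $4H/r$ |

These bounds hold for every hand, so they also hold after averaging over $p$ or $q$.

**Lemma 3.** *Let $\kappa$ be a cap, and let $\mathbf a^\circ$ be any block policy with $\bar a^\circ\le\kappa$. Then*

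$$\sum_yq(y)\min_b\langle b,\operatorname{avg}_t f_y^{\kappa,t}\rangle\ \ge\ \min_t\langle\mathbf a^\circ,g^{\kappa,t}\rangle_p-\delta-\frac{12H}r.$$

**Proof.** Consider one step $(\kappa,t,s)$ and omit its indices. Since $0\le\langle q_z,w_z\rangle\le1$,

$$\begin{aligned}
\langle\mathbf b,f\rangle_q
&=\sum_zc(z)\bar b(z)\min\{\bar a(z),\kappa(z)\}\langle q_z,w_z\rangle\\
&\ge\sum_zc(z)\bar b(z)\bar a(z)\langle q_z,w_z\rangle-\langle\bar a-\kappa,\theta\rangle\\
&\ge\sum_zc(z)\bar b(z)\bar a(z)\langle p_z,v_z\rangle-\delta-\langle\bar a-\kappa,\theta\rangle\\
&=\langle\mathbf a,g-\theta\rangle_p+\langle\kappa,\theta\rangle-\delta.
\end{aligned}$$

The second inequality uses (3) at the leaves and (4). Since $\theta\ge0$ and $\bar a^\circ\le\kappa$, we also have

$$\langle\mathbf a^\circ,g-\theta\rangle_p+\langle\kappa,\theta\rangle
=\langle\mathbf a^\circ,g\rangle_p+\langle\kappa-\bar a^\circ,\theta\rangle
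\ge\langle\mathbf a^\circ,g\rangle_p.$$

Average both displays over $s$ and apply player 1's regret bound against $\mathbf a^\circ$. This gives

$$\langle\mathbf b^t,f^{\kappa,t}\rangle_q\ge\langle\mathbf a^\circ,g^{\kappa,t}\rangle_p-\delta-\frac{4H}r.$$

Average over $t$ and apply player 2's regret bound. ∎

**Proof of Theorem 1.** We first verify (1) and (2). Fix a step. Suppose player 2 plays its block policy $\mathbf b$ and then $\tau_z$. Suppose player 1 holds $x$, uses any plan $a$, and continues arbitrarily. We have $q(y)b_y(z)=\bar b(z)q_z(y)$. By (1) at the leaves, the payoff averaged over $y\sim q$ is at most

$$\sum_z c(z)a(z)\bar b(z)v_z(x)=\langle a,g_x\rangle.$$

Averaging over the steps that $\tau$ selects proves (1).

Similarly, suppose player 1 follows a fixed step, while player 2 holds $y$ and uses any plan $b$. The payoff averaged over $x\sim p$ is at least

$$\sum_zc(z)b(z)\bar a(z)w_z(y)\ge\langle b,f_y\rangle,$$

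because $w_z\ge0$. Averaging over the steps that $\sigma$ selects proves (2). By (4), both output vectors lie in $[0,1]^N$. The outward rounding preserves all of these properties.

For (3), consider the outputs before rounding, and put

$$V=\min_{\kappa,t}\langle\mathbf a^*,g^{\kappa,t}\rangle_p.$$

The regret bound in Phase 2 and the choice of $(\kappa_i,t_i)$ give

$$\langle p,v\rangle\le\operatorname{avg}_i\min_{\kappa,t}\langle\mathbf a^i,g^{\kappa,t}\rangle_p+\frac{4H}r\le V+\frac{4H}r.$$

Lemma 3 holds for all comparison policies simultaneously, so it applies to $\kappa^*$ and $\mathbf a^*$. It gives

$$\langle q,w\rangle\ge V-\delta-\frac{12H}r.$$

Rounding adds at most $2/r$ to the difference, for a total of at most $\delta+18H/r$.

Finally, different runs of Phase 1 do not depend on one another, and neither do the queries within one step. Each run has $r^4$ steps, and Phase 2 makes no queries. ∎

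## Appendix C. Proofs Related to Memory (Theorems 2 and 3, Corollary 1)

**Proof of Theorem 2.** Let $r$ be the least power of two that is at least $20H^2/\epsilon$, and set

$$B=2^{\lceil\sqrt{\log M\log r}\,\rceil},\qquad d=\left\lceil\frac{\log M}{\log B}\right\rceil\le H.$$

Let $W$ be the least power of two that is at least $BH$.

*Blocks.* Write $\mathrm{size}(h)$ for the number of terminal states in the subtree at $h$. Depth-first search computes it in memory $\mathrm{poly}(n)$. The block at a nonterminal state $h$ has as its internal nodes all nonterminal states $j$ in that subtree with $\mathrm{size}(j)>\mathrm{size}(h)/B$.

There are fewer than $B$ such nodes at each depth, so the block has at most $BH\le W$ leaves. Every nonterminal leaf has size at most $\mathrm{size}(h)/B$. Thus every play passes through at most $d$ blocks.

*Accuracy.* At a terminal PBS $(z,p,q)$, return $v(x)=\sum_yq(y)u(x,y,z)$ rounded up and $w(y)=\sum_xp(x)u(x,y,z)$ rounded down to multiples of $1/r$. This is a $(2/r)$-solution. At every other PBS, run Algorithm 1 and answer its queries recursively. By Theorem 1, the gap at the root is at most

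$$\frac{2+18Hd}{r}\le\epsilon.$$

Output $\langle p,v\rangle$ at the root, where both beliefs are uniform.

*Size of individual numbers.* Represent beliefs by unnormalized weights. Start with all weights equal to one, and reset to these weights whenever their sum is zero. Each weight is then a product of at most $H$ action probabilities from Phase 1.

Within one call, the beliefs have two normalizing sums. The learners' probabilities and the returned values are rounded to dyadic grids. All plans, gains, envelopes, averages and inner products can therefore be written using only these two sums and powers of two in their denominators. The only further division is by $E_j$ in Lemma 2, and the resulting update is immediately rounded. Every number is consequently a ratio of integers with $O(n+H\log(Wr))$ bits.

*Addresses.* A recursive call is identified by a list of at most $d$ labels $(\kappa,t,s,z)$. A number in that call is identified by its name, its cap and iteration indices, and possibly a hand and a node. Its address thus has length $\mathrm{poly}(n,W,r)$.

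Given its address, a number can be computed in work space $\Lambda=\mathrm{poly}(n,W,r)$ by a routine that requests earlier numbers one at a time. Sums over hands use a $k$-bit counter. Minima over caps use an $O(W\log W)$-bit counter. Learner updates, optimization over plans, and testing whether a vector is a cap each take one pass through the block.

*Length of dependency chains.* Let $T_j$ bound the length of a chain of such requests inside a call with at most $j$ blocks remaining, including its recursive calls. A chain visits $O(W^2r^2)$ numbers in Phase 2 and the output. It then enters at most one run of Phase 1. In each of that run's $r^4$ steps, it visits $O(1)$ local numbers and at most one recursive call. Hence

$$T_0=O(1),\qquad T_j\le r^4\bigl(T_{j-1}+O(1)\bigr)+O(W^2r^2),$$

which gives $T_d=O(W^2r^{4d})$.

Evaluate the output depth first, recomputing each requested number and discarding it after use. This takes memory $O(T_d\Lambda)$. Since

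$$d\log r\le\sqrt{\log M\log r}+\log r,\qquad W\le 2BH,\qquad\log r=O(\log(H/\epsilon)),$$

the memory has the stated form. ∎

**Proof of Theorem 3.** The agent stores its hand, the public history, and the address of the current call. On entering a block it selects a step as prescribed in Algorithm 1, computing $\kappa^*$ or $(\kappa_i,t_i)$ by the depth-first procedure above. At each decision it computes in the same way the action probability for its own hand. On reaching a leaf $z$, it appends the step and $z$ to the address.

All required probabilities are dyadic, so fair coins sample them exactly. The agent therefore executes its policy in the $\epsilon$-solution constructed for Theorem 2. ∎

**Proof of Corollary 1.** Run Theorem 2 with accuracy $\epsilon/2$, and round the output to a grid in $[0,1]$ with $O(1/\epsilon)$ points and spacing at most $\epsilon/2$. Call the result $\hat V$.

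A computation in space $S$, with $S$ at least its input length, can be converted in time $\mathrm{poly}(S)$ into a quantified Boolean formula that is true exactly when it accepts [15]. Construct such a formula for each statement $\hat V\ge\xi$, where $\xi$ is a grid point.

In the new game, player 1 chooses $\xi$. Players 1 and 2 then assign the existential and universal variables of its formula, in order. Player 1 receives $\xi$ if the assignment satisfies the formula's matrix, and $0$ otherwise. The value is $\hat V$. ∎

## Appendix D. Proofs Related to Lower Bounds (Theorem 4 and Corollary 2)

### D.1 Encoding the computation

Fix a one-tape machine for the language. Choose $m=\Theta(\ell)$, larger than a suitable constant, so that the machine halts within $2^m$ steps and uses fewer than $2^m$ cells. We may assume that it idles after halting, and that cell $0$ then contains a distinguished symbol $\mathrm{acc}$ exactly when it accepts.

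Its computation is a table over a fixed alphabet $\Gamma$, with rows $0,\dots,2^m$. Each cell of a later row is a fixed function $\varphi$ of three adjacent cells in the preceding row. Any cell of row $0$ is computable in polynomial time.

Let $\mathbb F$ be the smallest field of characteristic two with at least $10m^3$ elements, and regard $\Gamma$ as a subset of $\mathbb F$. Set $D=m$ and $\nu=\lceil m/\log m\rceil$, and choose $I\subset\mathbb F$ with $|I|=D$. Use a cyclic tape of $D^\nu\ge2^m$ cells, indexed by $I^\nu$. Let $P_t:\mathbb F^\nu\to\mathbb F$ be the unique polynomial of degree less than $D$ in each variable that extends row $t$. A point of $\mathbb F^\nu$ takes $\Theta(m)$ bits.

A **claim** is a statement "$P_t(s)=\alpha$" by player 1. A **transfer** moves a claim to a new point as follows. For $j=1,\dots,\nu$:

1. Player 1 announces a univariate polynomial $\psi$ of degree less than $D$ with $\psi(s_j)=\alpha$.
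2. A field element $\xi$ is supplied.
3. The claim is updated by $s_j\leftarrow\xi$ and $\alpha\leftarrow\psi(\xi)$.

Player 1 can keep a true claim true by announcing the restriction of $P_t$ to coordinate $j$. If the claim is false, $\psi$ differs from that restriction. In that case at most $D-1$ values of $\xi$ make the next claim true.

To seal an **envelope** for row $t$, player 2 is dealt a uniform face-down pair $(\rho,\pi)\in\mathbb F^\nu\times\mathbb F$ and announces $\mu\in\mathbb F$. Its **content** is $\mu-\pi$. It is **correct** if its content equals $P_t(\rho)$. It is opened by turning up $\rho$ and $\pi$.

### D.2 The game

The parameters are $L\le m$ and $Q=2^\beta\le m$. A player who makes an illegal move loses. The payoff is $1$ if player 1 wins and $0$ otherwise.

The game maintains rows $\mathrm{lo}<\mathrm{hi}$ and a claim about row $\mathrm{hi}$. When $\mathrm{lo}>0$, it also stores $L$ sealed envelopes for row $\mathrm{lo}$. Initially $\mathrm{lo}=0$, $\mathrm{hi}=2^m$, and the claim says that cell $0$ contains $\mathrm{acc}$.

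**Bisection.** There are $m$ rounds. In each, put $t=(\mathrm{lo}+\mathrm{hi})/2$ and conduct $L$ trials in sequence.

In a trial, player 2 seals envelopes for row $t$ one at a time. After each is sealed, chance **keeps** it with probability $1/Q$, which ends the trial. The $(\beta Q+1)$st envelope of a trial is always kept. An envelope that is not kept is opened. Player 1 then either accepts it, and the trial continues, or **objects** by naming a value $\alpha'$ different from its content.

- An objection ends the round. Set $\mathrm{hi}=t$ and replace the claim by $P_t(\rho)=\alpha'$. Open and discard the envelopes kept in this round.
- If all trials finish without objection, set $\mathrm{lo}=t$. Open and discard the previously stored envelopes, and store the $L$ new ones.

**Endgame.** Now $\mathrm{hi}=\mathrm{lo}+1$.

1. Transfer the claim, with player 2 choosing each $\xi$ from $I$. The result is a claim about one cell of row $\mathrm{hi}$.
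2. Player 1 names three symbols for the preceding cells, which $\varphi$ must map to the claimed value. Player 2 selects one, giving a claim about row $\mathrm{lo}$.
3. If $\mathrm{lo}=0$, player 1 wins exactly when this claim is true. Otherwise, for each stored envelope, transfer a copy of the claim, turning up the coordinates of $\rho$ one at a time as the elements $\xi$. Then turn up $\pi$. Player 1 wins if at least one transferred value equals the content of its envelope.

The rules never evaluate $P_t$ beyond single cells of row $0$, so they are computable in polynomial time.

**Lemma 4.** *If the machine accepts, the value is at least $1-m(2/Q)^L$. If it rejects, the value is at most $0.1$.*

**Proof.** Suppose it accepts. Let player 1 make only true statements and object to exactly the incorrect opened envelopes. Every claim is then true. Player 1 wins unless some round stores $L$ incorrect envelopes.

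Condition on any history before a trial. The trial can keep an incorrect envelope only if that envelope is its first incorrect one, since an earlier one would have caused an objection. The probability that the first incorrect envelope is kept by the subsequent coin toss is at most $1/Q$. The probability of reaching the forced final envelope is at most $(1-1/Q)^{\beta Q}\le1/Q$.

Each trial therefore keeps an incorrect envelope with conditional probability at most $2/Q$. All $L$ trials of a round do so with probability at most $(2/Q)^L$. A union bound over the rounds proves the first statement.

Suppose the machine rejects. Let player 2 seal only correct envelopes. The initial claim is false, and so is every claim created by an objection. Since $|I|=D$, player 2 can keep the claim false throughout endgame step 1. In step 2, at least one named symbol is false, and player 2 selects it. This wins if $\mathrm{lo}=0$.

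Otherwise, consider a stored envelope. Its announcement $\mu=P_{\mathrm{lo}}(\rho)+\pi$ is independent of $\rho$, and no other choice of player 2 depends on its face-down bits. Each coordinate of $\rho$ is therefore uniform given player 1's view just before it is turned up. A transfer makes the false claim true with probability at most $\nu D/|\mathbb F|$. Player 1 wins with probability at most $L\nu D/|\mathbb F|\le0.1$. ∎

### D.3 Proof of Theorem 4

At most $mL(\beta Q+1)$ envelopes are sealed, each accounting for $O(m)$ binary steps. Each of the $L+1$ transfers takes $O(\nu D\log|\mathbb F|)=O(m^2)$ steps. Thus

$$H=O(m^2L\beta Q).$$

At most $2L$ envelopes are sealed at any one time.

**(a)** Take $Q=4$ and $L=\lceil\log(10m)\rceil$. Then $m(2/Q)^L\le0.1$ and $H=O(m^2\log m)$. Apply Lemmas 4 and 1.

**(b)** We may assume $\gamma\le1$. Take $L=\lceil4/\gamma\rceil$, and let $Q$ be the least power of two that is at least $m^{\gamma/2}$. Then $m(2/Q)^L\le2^L/m\le0.1$. Since $L$ is constant, $\log N=\Theta(m)$. Finally,

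$$H=O(m^{2+\gamma/2}\log m)\le(\log N)^{2+\gamma}$$

for sufficiently large $m$.

**(c)** Use the same field, with $D=2$, $\nu=m$ and $L=\lceil\log(10m)\rceil$. All cards are now dealt at the start. For each round and trial, draw two independent uniform pairs $(\rho_0,\pi_0)$ and $(\rho_1,\pi_1)$, and an independent fair bit $e$. Player 2 receives both pairs. Player 1 receives $e$ and $(\rho_e,\pi_e)$.

In a round, player 2 first announces $\mu_0$ and $\mu_1$ for every trial. Player 1 then reports the $L$ bits $e$. In each trial, envelope $e$ counts as opened and the other is kept. Player 1 either accepts all opened envelopes or objects to one by giving its trial number and $\alpha'$. The rows, claim and stored envelopes are updated as before, but no cards are turned up. Both players already know the point of any new claim, and the payoff circuit can read it from their hands.

The endgame is unchanged, except that player 2 reports the cards that would have been turned up. The payoff circuit assigns a loss to the first player who reports falsely or moves illegally.

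On accepting inputs, player 1 plays truthfully as in Lemma 4. A round stores $L$ incorrect envelopes only if, in every trial, exactly the kept envelope is incorrect. That round's bits $e$ are independent of player 2's view when the announcements are made. This event has probability at most $2^{-L}$, so the value is at least $1-m2^{-L}\ge0.9$.

On rejecting inputs, the kept pairs are independent of player 1's hand. The second half of the proof of Lemma 4 applies unchanged and bounds the value by $0.1$.

Each round now takes $O(L\log m)$ steps, and each transfer takes $O(m\log m)$. Hence $H=O(m\log^2m)$. ∎

**Proof of Corollary 2.** The positive statements follow from Theorem 2, Lemma 1 and $\log M\le H$. For (b), note that $\sqrt{H\log H}=o(\log N)$ when $H\le(\log N)^\lambda$ and $\lambda<2$.

For each negative statement, apply the supposed algorithm to the games from the corresponding part of Theorem 4. Their rules have length $\mathrm{poly}(\ell)$, and accuracy $1/4$ distinguishes values at least $0.9$ from values at most $0.1$. Every language in $\mathsf E$ would then be decidable in space $2^{o(\ell)}$, contrary to the assumption. ∎
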